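\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\la}{\lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ud}{\underline{d}}
\newcommand{\Fd}{\FF[\la]^{m\times(m+n)}_{\ud}}
\newcommand{\Cd}{\CC[\la]^{m\times(m+n)}_{\ud}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The singular values of the Sylvester matrices of random\\ minimal bases, up to polynomial factors}
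\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the conditioning of random $m\times(m+n)$ polynomial matrices whose rows have degrees at most $d_1,\ldots,d_m$. The coefficients are independent standardized random variables with bounded fourth moments and densities of bounded variation, for instance real or complex Gaussians. Let $D=\sum_i d_i$, and let $X$ be a sum of independent variables uniform on $\{0,\ldots,d_i\}$, $i=1,\ldots,m$. The following results hold with high probability, up to factors polynomial in the number of coefficients, and with no restriction on the relative sizes of $m$, $n$ and the $d_i$. (1) For all $k$ and $\ell$, the $\ell$th smallest nonzero singular value of the $k$th Sylvester matrix is $\PP(2X\le \ell+\max\{D-nk,0\})^{1/(2n)}$. Hence the known robustness radius for generic minimal bases is $\prod_i(d_i+1)^{-1/(2n)}$, which is exponentially small for pencils with $n$ fixed, although the true radius is at least inverse polynomial. (2) There is a dual minimal basis whose $n$ singular values at any point of the unit disk all have the same explicit size. (3) A diagonal scaling that does not depend on the coefficients makes the Sylvester matrices that determine the dual minimal bases well conditioned. It gives a robustness radius and a perturbation bound for a dual minimal basis that have no exponential loss.
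\end{abstract}

\section{Introduction}\label{sec:intro}

The minimal bases and minimal indices of a polynomial matrix describe its rational null spaces \cite{For75}. A classical way to obtain them is through the ranks and null spaces of the Sylvester matrices, which are the block Toeplitz matrices that represent multiplication by the polynomial matrix \cite{BKAK}. Van Dooren and Dopico \cite{VD} based a perturbation theory of minimal bases on these matrices. In \cite{DV} they extended it to the space $\Fd$ of $m\times(m+n)$ polynomial matrices with row degrees bounded by $\ud=(d_1,\ldots,d_m)$. They proved that a generic element of this space is a minimal basis and that its right minimal indices are ``almost homogeneous'': they differ by at most one and add up to $D=\sum_i d_i$. They also gave a radius within which these properties persist, and a bound for the change of a dual minimal basis.

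The quantitative results of \cite{DV,VD} are expressed through the smallest singular values of the (trimmed) Sylvester matrices $T_k$. The radius is shown to be sharp when $D\le n$ \cite[Corollary 7.4]{DV}, but the size of these singular values is not estimated. This leaves open how much the theory guarantees for a typical minimal basis, and whether the generic ranks of the Sylvester matrices can be seen in finite precision.

We answer these questions for random polynomial matrices with independent standardized coefficients that have bounded fourth moments and densities of bounded variation. Let $X=U_1+\cdots+U_m$, where the $U_i$ are independent and $U_i$ is uniform on $\{0,1,\ldots,d_i\}$. Theorem \ref{thm:main} states that, with high probability, the $\ell$th smallest nonzero singular value of $T_k$ equals
\begin{equation}\label{eq:law}
\PP\big(2X\le \ell+\max\{D-nk,0\}\big)^{1/(2n)}
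\end{equation}
up to a factor polynomial in the dimension of $\Fd$. This holds for all $k$ and $\ell$ at once, and the exponent of the polynomial factor does not depend on $m$, $n$, $\ud$, $k$ or $\ell$.

In particular, the smallest singular value of every Sylvester matrix with $k\ge D/n$ is of order $\prod_i(d_i+1)^{-1/(2n)}$. Thus the minimal indices depend on the row degrees through $\sum_i d_i$, while the conditioning depends on them through $\sum_i\log(d_i+1)$. For a given total degree, inhomogeneous row degrees are the favorable case, and pencils are the worst one. The loss comes from the unscaled Sylvester matrices and is not intrinsic to the problem. We show that, in the same random model, the true robustness radius is at least inverse polynomial, and that a diagonal scaling built from the distribution of $X$ removes the loss.

The main step is a metric counterpart of almost homogeneity. If the columns of $N(\la)$ form a minimal basis of the right null space of a minimal basis $M(\la)$, then $\det (M(z)M(z)^*)$ determines the \emph{product} of the $n$ singular values of $N(z)$ up to a constant, just as the row degrees determine the \emph{sum} of the $n$ minimal indices. This product may vary exponentially with $z$. We prove that, for a suitable $N(\la)$, it is shared evenly among the $n$ singular values, up to polynomial factors. The reason is that a large imbalance allows us to construct a small perturbation of $M(\la)$ with a null vector of nongeneric degrees.

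The probabilistic study of conditioning has a long history; see \cite{Dem88,Ede88}. The polynomial lower bound for the true radius follows Demmel's principle \cite{Dem88} that a random input is far from any hypersurface of moderate degree. Random square polynomial eigenvalue problems are treated in \cite{AB,BK}, and random scalar Toeplitz and banded Toeplitz matrices in \cite{Man,PQ}. For the related Gaussian block Krylov matrices, \cite{CEMMR} proves a lower bound for the smallest singular value that is exponentially small in the number of blocks. We know of no earlier two-sided estimate such as \eqref{eq:law} for Sylvester matrices of arbitrary block size, even for $\ell=1$. Three of our tools are borrowed: the removal of poles by elementary rational factors (see, e.g., \cite{VD90}), the comparison of analytic and smooth solutions through the operator $\dbar$, as in H\"ormander's treatment of the corona problem \cite{Hor}, and the row by row expansion of a random determinant (see, e.g., \cite{NV}).

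Section \ref{sec:prelim} fixes the notation and collects the properties of $X$. Section \ref{sec:typical} isolates three deterministic conditions and proves that random polynomial matrices satisfy them. The later proofs use only these conditions. Section \ref{sec:dual} determines the size of a dual minimal basis, and Section \ref{sec:sv} proves \eqref{eq:law}. Section \ref{sec:graded} introduces the scaled Sylvester matrices and applies them to robustness and perturbation bounds. Section \ref{sec:concl} contains the conclusions.

\section{Preliminaries and the random variable attached to $\ud$}\label{sec:prelim}

Throughout the paper $\FF$ is $\RR$ or $\CC$, $m,n\ge1$, and $\ud=(d_1,\ldots,d_m)$ is a list of nonnegative integers with $d:=\max_i d_i\ge1$. We put
\[
D:=\sum_{i=1}^m d_i,\qquad p:=(m+n)(m+D),\qquad k':=\lceil D/n\rceil,\qquad t:=nk'-D .
\]
Thus $p\ge4$ is the dimension of $\Fd$. We write $x_+:=\max\{x,0\}$ and $\br{z}:=\max\{1,|z|\}$. For a constant matrix, $\|\cdot\|$ is the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, $s_\ell$ is the $\ell$th \emph{smallest nonzero} singular value, and $\dagger$ denotes the Moore--Penrose inverse. For a polynomial or Laurent polynomial matrix or vector, $\|\cdot\|_F$ is the Euclidean norm of the list of all its coefficients.

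We use Forney's characterization \cite{For75}: the columns of $N(\la)$ form a minimal basis if and only if $N(z)$ has full column rank for all $z\in\CC$ and the matrix $N_{hc}$ of the leading coefficients of the columns has full column rank. The same holds for rows. If the rows of $M(\la)$ form a minimal basis, a minimal basis of its right null space is called \emph{dual} to $M(\la)$. We arrange dual bases by columns, so our $N(\la)$ is the transpose of the one in \cite{DV}.

Let $M(\la)\in\Fd$. Its row-wise reversal is
\[
R(\la):=\diag(\la^{d_1},\ldots,\la^{d_m})\,M(1/\la)\in\Fd .
\]
Its $k$th \emph{trimmed Sylvester matrix} $T_k=T_k(M)$ is the matrix, in the monomial bases, of the map $v\mapsto Mv$ from the polynomial vectors of degree less than $k$ to the vectors whose $i$th entry has degree less than $k+d_i$. It has size $(km+D)\times k(m+n)$. The ordinary Sylvester matrix only has some additional zero rows, so it has the same nonzero singular values. The matrix $M(\la)$ has \emph{full-trimmed-Sylvester-rank} if every $T_k$ has full rank. We need the following facts from \cite[Lemma 5.2, Theorems 5.3 and 6.2]{DV}.

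\begin{theorem}\label{thm:DV}
Generically, $M(\la)\in\Fd$ has full-trimmed-Sylvester-rank. This property holds if and only if $T_{k'}$ has full row rank and, when $k'>1$, $T_{k'-1}$ has full column rank. In that case $M(\la)$ is a minimal basis, $R(0)$ has full row rank, and the right minimal indices of $M(\la)$ are
\begin{equation}\label{eq:eps}
\veps_1=\cdots=\veps_t=k'-1,\qquad \veps_{t+1}=\cdots=\veps_n=k' .
\end{equation}
\end{theorem}

Next we introduce the quantities in which the results are expressed. They depend only on $n$ and $\ud$.

\begin{definition}\label{def:X}
Let $X=U_1+\cdots+U_m$, where the $U_i$ are independent and $U_i$ is uniform on $\{0,\ldots,d_i\}$. For integers $h\ge0$ and real $r\ge0$, we define
\[
q_h:=\PP(X\le nh)^{1/(2n)},\qquad
\Phi(r):=\big(\EE\, r^{2X}\big)^{1/(2n)}=\prod_{i=1}^m\Big(\frac{1+r^2+\cdots+r^{2d_i}}{d_i+1}\Big)^{1/(2n)} .
\]
We also put $\Psi(r):=\Phi(r)$ for $r\le1$ and $\Psi(r):=\Phi(1/r)$ for $r\ge1$.
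\end{definition}

Note that $\Phi(1)=1$ and $q_0=\Phi(0)=\prod_i(d_i+1)^{-1/(2n)}$. The last two parts of the next lemma are Chernoff's bound and its converse.

\begin{lemma}\label{lem:X}
The following statements hold for every integer $h\ge0$.
\begin{itemize}
\item[\rm(a)] $\Phi(r)=\br{r}^{D/n}\Psi(r)$ for $r\ge0$, and $q_0\le\Phi(r)\le2q_0$ for $0\le r\le1/(2m)$.
\item[\rm(b)] $q_h\le q_{h+1}\le\sqrt{m+1}\,q_h$.
\item[\rm(c)] $q_h\,r^h\le\Phi(r)$ for $0<r\le1$.
\item[\rm(d)] There exists $r_h\in(0,1]$ such that $\Phi(r_h)\le\sqrt{D+1}\,q_h\,r_h^h$.
\end{itemize}
\end{lemma}

\begin{proof}
The identity in (a) holds because $X$ and $D-X$ have the same distribution. The inequalities follow from $1\le(\Phi(r)/q_0)^{2n}\le(1-r^2)^{-m}\le4/3$.

Let $\pi_j:=\PP(X=j)$. For $j\ge0$, every outcome of $(U_1,\ldots,U_m)$ with sum $j+1$ arises by increasing one entry of an outcome with sum $j$. So $\pi_{j+1}\le m\pi_j$ and $\PP(X\le j+1)\le(m+1)\PP(X\le j)$. Applying this $n$ times gives (b). Part (c) follows from $\EE\,r^{2X}\ge r^{2nh}\,\PP(X\le nh)$.

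If $nh\ge D/2$, then $q_h^{2n}\ge1/2$ and (d) holds with $r_h=1$. Assume $nh<D/2$. The positive sequence $\pi_0,\ldots,\pi_D$ is symmetric, and it is log-concave because it is a convolution of positive log-concave sequences. Hence $r_h:=(\pi_{nh}/\pi_{nh+1})^{1/2}\le1$. The log-concave sequence $\pi_jr_h^{2j}$ takes equal values at $nh$ and $nh+1$, so it attains its maximum there. Therefore $\EE\,r_h^{2X}\le(D+1)\pi_{nh}r_h^{2nh}$, which implies (d).
\end{proof}

\section{Typical polynomial matrices in $\Fd$}\label{sec:typical}

In this section we replace genericity by a quantitative property and prove that it holds with high probability. It is convenient to control the two rank conditions in Theorem \ref{thm:DV} by one determinant. Let $\mathcal V$ be the space of vectors in $\CC[\la]^{m+n}$ of degree at most $k'-1$ in which the first $t$ entries of the coefficient of $\la^{k'-1}$ vanish. Its dimension is $k'm+D$, the number of rows of $T_{k'}$. Let $\Theta(M)$ be the determinant of the square submatrix of $T_{k'}(M)$ that represents $v\mapsto Mv$ on $\mathcal V$, and let
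\[
\rho(M):=\min\big\{\|\Delta M\|_F\,:\,\Delta M\in\Cd,\ \Theta(M+\Delta M)=0\big\}.
\]
Complex perturbations are allowed here even if $M(\la)$ is real. Since $\Theta(0)=0$, we have $\rho(M)\le\|M\|_F$.

\begin{lemma}\label{lem:theta}
Let $M(\la)\in\Fd$. Then the following statements hold.
\begin{itemize}
\item[\rm(a)] $\Theta$ is a nonzero polynomial of degree at most $p$. If $\Theta(M)\ne0$, then $M(\la)$ has full-trimmed-Sylvester-rank.
\item[\rm(b)] If $P$ is $M$ or $R$, and $|z|\le1$, then
\[
\sigma_m(P(z))\ge\rho(M),\qquad \|P(z)\|\le p\|M\|_F,\qquad\|P'(z)\|\le p^2\|M\|_F .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The degree of $\Theta$ is at most $k'm+D\le p$. The second claim in (a) follows from Theorem \ref{thm:DV}, since $\mathcal V$ contains all vectors of degree less than $k'-1$. To see that $\Theta$ is nonzero, take any matrix with full-trimmed-Sylvester-rank. Its null vectors of degree at most $k'-1$ form a space of dimension $t$, and each of them is determined by its coefficient of $\la^{k'-1}$. After a column permutation, each is determined by the first $t$ entries of that coefficient, and then $\Theta\ne0$.

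For (b), a change of Frobenius norm $\sigma_m(P(z))$ in the constant coefficient of $P$ makes $P(z)$ rank deficient. By Theorem \ref{thm:DV} and (a), $\Theta$ vanishes at the corresponding perturbation of $M$. The other two bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

\begin{definition}\label{def:typical}
Let $\Lambda\ge p$. A matrix $M(\la)\in\Fd$ is \emph{$\Lambda$-typical} if
\begin{itemize}
\item[\rm(T1)] $\|M\|_F\le\Lambda$,
\item[\rm(T2)] $\rho(M)\ge1/\Lambda$, and
\item[\rm(T3)] $\displaystyle \Lambda^{-1}\Phi(|z|)\le\Big(\frac{\det (M(z)M(z)^*)}{\det (M(1)M(1)^*)}\Big)^{1/(2n)}\le\Lambda\,\Phi(|z|)$ for all $z\in\CC$.
\end{itemize}
\end{definition}

The \emph{real coordinates} of $M(\la)$ are its $p$ scalar coefficients if $\FF=\RR$, and their $2p$ real and imaginary parts if $\FF=\CC$. Our random model is the following.

\begin{definition}\label{def:random}
Let $K\ge1$. A random element of $\Fd$ is \emph{$K$-standard} if its real coordinates are independent, and each of them has mean $0$, variance $1$, fourth moment at most $K$, and a density whose total variation on $\RR$ is at most $K$.
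\end{definition}

The coordinates need not be identically distributed. Standardized Gaussian and uniform variables are allowed with $K=3$. The main result of this section is as follows.

\begin{theorem}\label{thm:typical}
For each $K\ge1$ there is a constant $C$, depending only on $K$, such that for all $m,n,\ud$ and all $0<\eta<1$, a $K$-standard random matrix in $\Fd$ is $(p/\eta)^C$-typical with probability at least $1-\eta$.
\end{theorem}

The proof needs two lemmas. The first is an estimate in the spirit of \cite{Dem88}, for the distance from a real point to a complex hypersurface. It uses the inequality of Brudnyi and Ganzburg \cite{BG}: if $G$ is a polynomial of degree $j$, $B\subset\RR^P$ is a convex body, and $E\subseteq B$ has positive measure, then
\begin{equation}\label{eq:remez}
\sup_B|G|\le\big(4P\,\mathrm{vol}(B)/\mathrm{vol}(E)\big)^j\sup_E|G| .
\end{equation}
The case of complex coefficients follows from the real one by considering $\mathrm{Re}(e^{\mathrm i\phi}G)$.

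\begin{lemma}\label{lem:tube}
Let $\xi\in\RR^P$ have independent coordinates whose densities have total variation at most $K$, with $K\ge1$. Let $F$ be a nonzero complex polynomial in $P$ variables of degree at most $Q$, with $Q\ge1$. Then, for every $\epsilon>0$, the probability that $F$ has a zero in $\CC^P$ within distance $\epsilon$ of $\xi$ is at most $134KPQ^2\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Almost surely $F(\xi)\ne0$. Fix $x\in\RR^P$ such that $F(x)\ne0$ and $F(x+y)=0$ for some $y\in\CC^P$ with $\|y\|\le\epsilon$. Write $F(x+u)/F(x)=1+\sum_{j=1}^QF_j(u)$, with $F_j$ homogeneous of degree $j$. Then $|F_j(y)|\ge2^{-j}$ for some $j$. The coefficient of $e^{\mathrm ij\phi}$ in the trigonometric polynomial $F_j(\mathrm{Re}(e^{\mathrm i\phi}y))$ is $2^{-j}F_j(y)$. Hence the maximum of $|F_j|$ on $B=[-1,1]^P$ is at least $(4\epsilon)^{-j}$. By \eqref{eq:remez}, $|F_j(u)|>(33P\epsilon)^{-j}$ on at least half of $B$. For such $u$, factor
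\[
F(x+\zeta u)/F(x)=\prod_l(1-\zeta/\zeta_l).
\]
The coefficient of $\zeta^j$ is $F_j(u)$, and its modulus is at most $(Q/\min_l|\zeta_l|)^j$. So some $\zeta_l$ has modulus at most $\delta:=33PQ\epsilon$.

For $u\in B$, let $A_u$ be the set of $x\in\RR^P$ for which $\zeta\mapsto F(x+\zeta u)$ has a zero of modulus at most $\delta$. By Fubini's theorem, the probability in the statement is at most $2\sup_{u\in B}\PP(\xi\in A_u)$. If $F(x)\ne0$, the set of real $\zeta$ with $x+\zeta u\in A_u$ has measure at most $2Q\delta$. Moreover, translating a density of total variation at most $K$ by $\zeta$ changes it by at most $K|\zeta|$ in $L^1$, so
\[
\PP(\xi\in A_u)\le\PP(\xi+\zeta u\in A_u)+PK|\zeta| .
\]
Averaging over $0\le \zeta\le\sqrt\epsilon$ gives $\PP(\xi\in A_u)\le(66PQ^2+PK)\sqrt\epsilon$.
\end{proof}

The second lemma controls the determinant in (T3) at one point. It uses \cite[Theorem 1.1]{RV}: if a real random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection onto a subspace of dimension $r$ has density bounded by $(C_0K)^r$, where $C_0$ is an absolute constant.

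\begin{lemma}\label{lem:det}
Let $M(\la)$ be $K$-standard, let $\beta=1$ if $\FF=\RR$ and $\beta=2$ if $\FF=\CC$, and put
\[
Y(z):=\frac{\det(M(z)M(z)^*)}{\Phi(|z|)^{2n}\prod_{i=1}^m\beta(d_i+1)(m+n+1-i)} .
\]
Then $\EE\,Y(z)=1$ and $\EE\,Y(z)^{-1/4}\le p^{C}$ for every $z\in\CC$, where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $K$. Almost surely $M(z)$ has full row rank, by Lemma \ref{lem:theta}. The Gram determinant is the product of the squared distances from each row to the span of the previous ones. Thus $Y(z)=Y_1\cdots Y_m$, where $Y_i$ is the $i$th squared distance divided by $\beta r\sum_{a=0}^{d_i}|z|^{2a}$, and $r:=m+n+1-i\ge2$.

Condition on the first $i-1$ rows of $M(\la)$, and let $\xi$ be the vector of real coordinates of the $i$th row. The $i$th distance is the norm of the projection of the $i$th row of $M(z)$ onto a fixed complex subspace of dimension $r$. Hence $Y_i=\xi^TA\xi/r$, with $A$ real positive semidefinite of rank at most $2r$. We have $\mathrm{tr}\,A=r$ because the entries of the row are uncorrelated, and $\|A\|\le1$ by the Cauchy--Schwarz inequality. Therefore
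\[
\EE\,Y_i=1,\qquad \mathrm{Var}\,Y_i\le(K+2)\,\mathrm{tr}(A^2)/r^2\le3K/r .
\]
Let $r'$ be the number of eigenvalues of $A$ that are at least $1/4$. From $r\le r'+2r/4$ we get $r'\ge r/2$. If $Y_i\le x$, the projection of $\xi$ onto the corresponding $r'$ eigenvectors lies in a ball of radius $\sqrt{8xr'}$, whose volume is at most $(16\pi e\,x)^{r'/2}$. The densities of the coordinates are bounded by $K$. So \cite{RV} gives $C_1\ge1$ such that $\PP(Y_i\le x)\le(C_1x)^{r/4}$ for $x\le1/C_1$. With $x_0:=1/(16C_1)$, it follows that $\PP(Y_i\le x)\le2^{-r}(x/x_0)^{1/2}$ for $x\le x_0$, and integration gives
\[
\EE\big[Y_i^{-1/4}\,\mathbf 1_{\{Y_i\le x_0\}}\big]\le2^{1-r}x_0^{-1/4}.
\]
By Taylor's formula, $x^{-1/4}\le1-(x-1)/4+C_2(x-1)^2$ for $x\ge x_0$, and the right-hand side is positive on $[0,x_0]$. Altogether, the conditional expectation of $Y_i^{-1/4}$ is at most $1+C/r$. Multiplying over $i$ yields $\EE\,Y(z)=1$ and $\EE\,Y(z)^{-1/4}\le(m+n)^C$.
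\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
We have $\EE\|M\|_F^2\le2p$. Lemma \ref{lem:tube}, applied to $\Theta$ as a polynomial in the real coordinates, gives $\PP(\rho(M)\le\epsilon)\le268Kp^3\sqrt\epsilon$. So, with probability at least $1-\eta/2$, conditions (T1) and (T2) hold with $\Lambda_0=(p/\eta)^{C_3}\ge p$, where $C_3$ depends only on $K$.

On this event $\log Y$ is Lipschitz on the closed unit disk with constant $\Lambda_0^6$. Indeed, by Lemma \ref{lem:theta}(b) the gradient of $\log\det(MM^*)$ has norm at most $2m\|M'(z)\|/\sigma_m(M(z))\le2\Lambda_0^5$, while $\log\Phi(|z|)^{2n}$ has Lipschitz constant at most $2D$. The same applies to $\log Y(1/z)$, because $R(\la)$ is also $K$-standard and $Y(1/z)$ is the function that Lemma \ref{lem:det} attaches to it.

Take a $\Lambda_0^{-6}$-net of the disk with at most $9\Lambda_0^{12}$ points. At each point of the net, Lemma \ref{lem:det} and Markov's inequality show that $Y(z)\notin[1/H,H]$ with probability at most $H^{-1}+p^CH^{-1/4}$, and likewise for $Y(1/z)$. For $H=(p/\eta)^{C_4}$, with $C_4$ large enough in terms of $K$, these probabilities add up to at most $\eta/2$. Outside all the exceptional events, $1/(eH)\le Y(z)\le eH$ on $\CC$. The middle term of (T3) equals $\Phi(|z|)(Y(z)/Y(1))^{1/(2n)}$, so $M(\la)$ is $\max\{\Lambda_0,eH\}$-typical.
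\end{proof}

The following notation is used from now on for $\Lambda$-typical matrices. We write
\[
a\preceq b\quad\text{if } a\le\Lambda^c\,b\ \text{ for an absolute constant } c,\qquad a\asymp b\quad\text{if } a\preceq b\preceq a .
\]
Since $\Lambda\ge p\ge4$, it absorbs absolute constants and fixed powers of $m$, $n$ and $D$. It does not absorb powers of an unrestricted index $k$. By Theorem \ref{thm:typical}, all the results proved below for $\Lambda$-typical matrices hold simultaneously for a $K$-standard matrix, with $\Lambda=(p/\eta)^C$ and probability at least $1-\eta$.

\section{The size of a dual minimal basis}\label{sec:dual}

This section proves the metric version of almost homogeneity announced in the introduction. The first lemma shows that a pole of a rational null vector can be removed by a perturbation that respects the row degrees. The perturbation is small when the residue is small compared with the transversal part of the next Laurent coefficient.

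\begin{lemma}\label{lem:pole}
Let $M(\la)\in\Cd$, and let $u(\la)$ be a rational vector such that $Mu=0$ and $u(\la)=a/(\la-z)+c+O(\la-z)$ near $z\in\CC$. Let $b$ be a row vector with $ba=0$ and $bc=1$, and put $G(\la):=I-ab/(\la-z)$. Then $Gu$ has no pole at $z$, $MG^{-1}\in\Cd$, and
\[
\|MG^{-1}-M\|_F\le d\,\|a\|\,\|b\|\,\|M\|_F .
\]
\end{lemma}

\begin{proof}
Since $bu(\la)=1+O(\la-z)$, the pole of $Gu$ at $z$ cancels. Since $ba=0$, we have $G^{-1}=I+ab/(\la-z)$. The equation $Mu=0$ implies $M(z)a=0$, so $M(\la)a/(\la-z)$ is a polynomial vector whose $i$th entry has degree less than $d_i$. It remains to note that if $f=(\la-z)g$ is a polynomial of degree at most $d$, then $\|g\|_F\le d\|f\|_F$. This follows from $g_j=\sum_{l>j}z^{l-j-1}f_l$ when $|z|\le1$, and from $g_j=-\sum_{l\le j}z^{l-j-1}f_l$ when $|z|>1$.
\end{proof}

Two applications of Lemma \ref{lem:pole} give the key estimate of the paper.

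\begin{theorem}\label{thm:cond}
Let $M(\la)\in\Fd$ satisfy $\Theta(M)\ne0$. Then $M(\la)$ has a dual minimal basis $N(\la)\in\FF[\la]^{(m+n)\times n}$, with column degrees \eqref{eq:eps}, such that $N(1)^*N(1)=I_n$ and
\[
\frac{\sigma_1(N(z))}{\sigma_n(N(z))}\le\max\Big\{16,\ \Big(\frac{12\,d\,|z-1|\,\|M\|_F}{\rho(M)}\Big)^2\Big\}\qquad\text{for all }z\in\CC .
\]
\end{theorem}

\begin{proof}
Start with any dual minimal basis $[N^{(1)}\ N^{(2)}]$, where $N^{(1)}$ contains the $t$ columns of degree $k'-1$. No nonzero constant combination of these columns lies in $\mathcal V$, so the top $t\times t$ block of the coefficient of $\la^{k'-1}$ in $N^{(1)}$ is invertible. Subtracting from $N^{(2)}$ constant combinations of the columns of $\la N^{(1)}$, we can make the first $t$ rows of the coefficient of $\la^{k'}$ vanish. Then we multiply on the right by a constant upper triangular matrix that orthonormalizes the columns at $\la=1$. These operations are unimodular and do not increase the column degrees. The result is a dual minimal basis $N(\la)$ with $N(1)^*N(1)=I_n$ whose first $t$ rows have degree at most $k'-1$.

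Suppose that the inequality fails at $z$. Then $n\ge2$ and $z\ne1$. Put
\[
\sigma:=\sigma_1(N(z)),\qquad \kappa:=\sigma/\sigma_n(N(z)),\qquad\mu:=|z-1|,\qquad\delta:=\mu/\sqrt\kappa .
\]
Our assumption means that
\begin{equation}\label{eq:contra}
\kappa>16\qquad\text{and}\qquad d\delta<\frac{\rho(M)}{12\|M\|_F}\le\frac1{12}.
\end{equation}
The singular value decomposition provides orthonormal pairs $x,y$ and $\hat x,\hat y$ with $N(z)x=\sigma\hat x$ and $N(z)y=(\sigma/\kappa)\hat y$. For $\omega\in\{\pm1,\pm\mathrm i\}$, consider the nonzero null vector
\[
u(\la):=N(\la)\Big(\frac{x}{\la-1}+\frac{\omega\sqrt\kappa\,y}{\la-z}\Big).
\]
Its residues and constant Laurent coefficients at $1$ and at $z$ are, respectively,
\begin{align*}
a_1&=N(1)x, & c_1&=N'(1)x+\omega\sqrt\kappa\,N(1)y/(1-z),\\
a_2&=\omega\sigma\hat y/\sqrt\kappa, & c_2&=\sigma\hat x/(z-1)+\omega\sqrt\kappa\,N'(z)y .
\end{align*}
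For fixed complex numbers $A$ and $B$, the inequality $|A+\omega B|<|B|/2$ holds for at most one of the four values of $\omega$. The same is true of $|\omega A+B|<|B|/2$. So we can choose $\omega$ such that
\[
|(N(1)y)^*c_1|\ge\frac1{2\delta}\qquad\text{and}\qquad|\hat x^*c_2|\ge\frac{\sigma}{2\mu}.
\]

We first remove the pole at $1$. The row $b_1:=(N(1)y)^*/((N(1)y)^*c_1)$ satisfies $b_1a_1=0$, $b_1c_1=1$ and $\|a_1\|\|b_1\|\le2\delta$. Let $G_1(\la):=I-a_1b_1/(\la-1)$ and $H:=G_1(z)$. Then
\[
\|H^{\pm1}\|\le1+\frac{2\delta}{\mu}\le\frac32,\qquad \|H^{-1}G_1'(z)\|=\frac{\|a_1b_1\|}{\mu^2}\le\frac{2}{\mu\sqrt\kappa}.
\]
The vector $G_1u$ is a null vector of $MG_1^{-1}$. At $z$ it has residue $Ha_2$ and constant coefficient $Hc_2+G_1'(z)a_2$. The row $\hat x^*H^{-1}$ annihilates this residue, and its product $\alpha$ with the constant coefficient satisfies
\[
|\alpha|\ge\frac{\sigma}{2\mu}-\frac{2\sigma}{\mu\kappa}\ge\frac{3\sigma}{8\mu}.
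\]
Hence Lemma \ref{lem:pole} applies again, now at $z$ and with $b_2:=\hat x^*H^{-1}/\alpha$, and $\|Ha_2\|\|b_2\|\le6\delta$. Let $G_2$ be the corresponding factor.

The vector $v:=G_2G_1u$ is nonzero and has no finite poles, so it is polynomial. As $\la\to\infty$, we have $u=O(\la^{k'-1})$, the first $t$ entries of $u$ are $O(\la^{k'-2})$, and $G_2G_1=I+O(1/\la)$. Therefore $v\in\mathcal V$. The matrix $\widetilde M:=MG_1^{-1}G_2^{-1}\in\Cd$ annihilates $v$, so $\Theta(\widetilde M)=0$. But Lemma \ref{lem:pole} and \eqref{eq:contra} give
\[
\|\widetilde M-M\|_F\le\big((1+2d\delta)(1+6d\delta)-1\big)\|M\|_F\le9d\delta\,\|M\|_F<\rho(M),
\]
which is a contradiction.
\end{proof}

In the rest of the paper $N(\la)$ is the basis of Theorem \ref{thm:cond}, and its $i$th column is written as $\sum_{a=0}^{\veps_i}N_{i,a}\la^a$. For typical matrices its size can be determined on the whole complex plane.

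\begin{theorem}\label{thm:equi}
Let $M(\la)\in\Fd$ be $\Lambda$-typical, and put $\check N(z):=N(z)\diag(\br{z}^{-\veps_1},\ldots,\br{z}^{-\veps_n})$. Then the following statements hold.
\begin{itemize}
\item[\rm(a)] $\sigma_j(\check N(z))\asymp\Psi(|z|)$ for all $z\in\CC$ and $j=1,\ldots,n$.
\item[\rm(b)] $\sigma_j(N_{hc})\asymp q_0$ for $j=1,\ldots,n$.
\item[\rm(c)] $\|N_{i,a}\|\preceq q_{\min\{a,\,\veps_i-a\}}$ for $1\le i\le n$ and $0\le a\le\veps_i$.
\end{itemize}
\end{theorem}

\begin{proof}
For every $z$, the matrices $M(z)$ and $N(z)$ have full rank, and the range of $N(z)$ is the kernel of $M(z)$. So the vector of maximal minors of $N(z)$ is a nonzero multiple of the vector of signed complementary maximal minors of $M(z)$. The factor is a rational function with no finite zeros or poles, hence a constant (cf.\ \cite{For75}). By the Cauchy--Binet formula and $N(1)^*N(1)=I_n$,
\begin{equation}\label{eq:dets}
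\det(N(z)^*N(z))=\frac{\det(M(z)M(z)^*)}{\det(M(1)M(1)^*)} .
\end{equation}

Let $L:=2\Lambda^4$ and assume first that $|z|\le L$. By \eqref{eq:dets} and (T3), the geometric mean of the singular values of $N(z)$ is $\asymp\Phi(|z|)$. By Theorem \ref{thm:cond}, (T1) and (T2), the ratio of any two of them is $\preceq1$. So each of them is $\asymp\Phi(|z|)=\br{z}^{D/n}\Psi(|z|)$. Since $|\veps_i-D/n|\le1$, this proves (a) for $|z|\le L$.

For $|z|\ge L$, let the $n$ columns of $W$ be an orthonormal basis of the kernel of $R(0)$. If $M(z)x=0$, then $R(1/z)x=0$, and Lemma \ref{lem:theta}(b) gives $\|R(0)x\|\le p^2\Lambda\|x\|/L\le\|x\|/(2\Lambda)$. As $\sigma_m(R(0))\ge1/\Lambda$, it follows that $\|W^*x\|\ge\|x\|/2$. Thus the singular values of the $n\times n$ matrix
\[
B(z):=W^*N(z)\diag(z^{-\veps_1},\ldots,z^{-\veps_n})
\]
agree with those of $\check N(z)$ up to a factor $2$. The singular values of $\check N(z)$ tend to those of $N_{hc}$ as $z\to\infty$, and these are positive. So $B$ and $B^{-1}$ are analytic for $|z|\ge L$, including at infinity. The maximum principle and the case $|z|=L$ give $\|B(z)\|\preceq\Psi(L)$ and $\|B(z)^{-1}\|\preceq1/\Psi(L)$. By Lemma \ref{lem:X}(a), $\Psi(|z|)\asymp\Psi(L)\asymp q_0$ in this region. This proves (a) and (b).

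Finally, by (a) the $i$th column of $N(z)$ has norm $\preceq\br{z}^{\veps_i}\Psi(|z|)$. Cauchy's estimate on the circles of radii $r_a$ and $1/r_{\veps_i-a}$, together with Lemma \ref{lem:X}(d), gives $\|N_{i,a}\|\preceq q_a$ and $\|N_{i,a}\|\preceq q_{\veps_i-a}$.
\end{proof}

\section{The singular values of the trimmed Sylvester matrices}\label{sec:sv}

Theorem \ref{thm:equi}(c) shows where small singular values come from. The extreme coefficients of $N(\la)$ are small, so shifted and truncated columns of $N(\la)$ are approximate null vectors of $T_k$. To prove that they account for all the small singular values, we split an arbitrary polynomial vector, at each point $z$, into its components in the kernel of $M(z)$ and orthogonal to it.

We write $\dbar=\partial/\partial\bar z$. For a scalar or vector function $g$ on $\CC$, $\|g\|_{(r)}$ is the root mean square of $\|g(z)\|$ on the circle $|z|=r$, and $\hat g(j)$ is the $j$th Fourier coefficient of $g$ on the unit circle. For Laurent polynomials, $\|g\|_{(1)}=\|g\|_F$.

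\begin{lemma}\label{lem:split}
Let $M(\la)$ be $\Lambda$-typical, and let $v\in\CC[\la]^{m+n}$ have degree less than $k$. Put
\[
w:=Mv,\quad \check w(z):=\diag(\br{z}^{-d_1},\ldots,\br{z}^{-d_m})\,w(z),\quad g(z):=N(z)^\dagger v(z),\quad e_i:=k-1-\veps_i .
\]
Then the entries $g_i$ of $g$ are smooth on $\CC$, $g_i(z)=O(|z|^{e_i})$ as $z\to\infty$, and for all $z\in\CC$
\[
\|v(z)-N(z)g(z)\|\preceq\|\check w(z)\|,\qquad
|\dbar g_i(z)|\preceq\frac{\|\check w(z)\|}{\br{z}^{\veps_i+2}\,\Psi(|z|)} .
\]
\end{lemma}

\begin{proof}
The matrices $M(z)^\dagger$ and $N(z)^\dagger$ are smooth because the ranks are constant. By Theorem \ref{thm:equi}(a), the $i$th row of $N(z)^\dagger$ has norm $\preceq\br{z}^{-\veps_i}/\Psi(|z|)$. As $\Psi\ge q_0>0$, this gives the growth of $g_i$. Since $M^\dagger M+NN^\dagger=I$ at every point, we have $v=M^\dagger w+Ng$. The functions $v$, $w$ and $N$ are analytic, so
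\[
\dbar g=-N^\dagger(\dbar M^\dagger)\,w,\qquad\text{where}\quad \dbar M^\dagger=(I-M^\dagger M)(M')^*(MM^*)^{-1}.
\]
By Lemma \ref{lem:theta}(b), the norms of $M^\dagger$, $\dbar M^\dagger$, $R^\dagger$ and $\dbar R^\dagger$ are $\preceq1$ on the closed unit disk. For $|z|\ge1$ we use $M(z)^\dagger=R(1/z)^\dagger\diag(z^{-d_1},\ldots,z^{-d_m})$, and the chain rule contributes a factor of modulus $|z|^{-2}$. Thus $\|M^\dagger w\|\preceq\|\check w\|$ and $\|(\dbar M^\dagger)w\|\preceq\br{z}^{-2}\|\check w\|$ everywhere, and both bounds follow.
\end{proof}

The next lemma is a quantitative form of Liouville's theorem.

\begin{lemma}\label{lem:fourier}
Let $e$ be an integer, and let $g:\CC\to\CC$ be smooth with $g(z)=O(|z|^e)$ as $z\to\infty$. Put $F(r):=\|\dbar g\|_{(r)}$. Then, for every integer $h\ge0$ and every $r>0$,
\begin{align}
\Big(\sum_{j<-h\text{ or }j>e+h}|\hat g(j)|^2\Big)^{1/2}&\le2\int_0^1s^hF(s)\,ds+2\int_1^\infty s^{-e-h}F(s)\,ds,\label{eq:f1}\\
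\|g\|_{(r)}&\le\br{r}^e\Big(\|g\|_{(1)}+2\int_0^\infty\br{s}^{-e}F(s)\,ds\Big).\label{eq:f2}
\end{align}
\end{lemma}

\begin{proof}
Let $a_j(r)$ and $b_j(r)$ be the Fourier coefficients of $g$ and $\dbar g$ on the circle of radius $r$. Writing $\dbar$ in polar coordinates gives
\begin{equation}\label{eq:ode}
\frac{d}{dr}\big(r^{-j}a_j(r)\big)=2r^{-j}b_{j+1}(r).
\end{equation}
The function $r^{-j}a_j(r)$ tends to zero as $r\to0$ if $j<0$, and as $r\to\infty$ if $j>e$. Integrate \eqref{eq:ode} over $(0,1)$ for $j<-h$, and over $(1,\infty)$ for $j>e+h$. Minkowski's integral inequality and Parseval's identity then give \eqref{eq:f1}.

For \eqref{eq:f2} with $r\ge1$, we use
\[
a_j(r)=r^ja_j(1)+2\int_1^r\Big(\frac rs\Big)^jb_{j+1}(s)\,ds\quad(j\le e),\qquad
a_j(r)=-2\int_r^\infty\Big(\frac rs\Big)^jb_{j+1}(s)\,ds\quad(j>e).
\]
In both integrals $(r/s)^j\le(r/s)^e$, and Minkowski's inequality applies as before. For $r\le1$, we integrate \eqref{eq:ode} over $(r,1)$ if $j\ge0$ and over $(0,r)$ if $j<0$. In both cases $(r/s)^j\le1$, and \eqref{eq:f2} follows in the same way.
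\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
If $M(\la)\in\Fd$ is $\Lambda$-typical, then every $T_k$ has full rank and
\[
s_\ell(T_k)\asymp\PP\big(2X\le\ell+(D-nk)_+\big)^{1/(2n)}\qquad\text{for all }k\ge1\text{ and }1\le\ell\le\rank T_k .
\]
Consequently, if $M(\la)$ is $K$-standard and $0<\eta<1$, then with probability at least $1-\eta$,
\[
\Big(\frac\eta p\Big)^{C}\le\frac{s_\ell(T_k)}{\PP\big(2X\le\ell+(D-nk)_+\big)^{1/(2n)}}\le\Big(\frac p\eta\Big)^{C}
\]
for all these $k$ and $\ell$ simultaneously, where $C$ depends only on $K$.
\end{theorem}

\begin{proof}
The second statement follows from the first one and Theorem \ref{thm:typical}. The ranks are full by (T2) and Lemma \ref{lem:theta}(a). Fix $k$, and let $\tau_1\le\cdots\le\tau_{k(m+n)}$ be the square roots of the eigenvalues of $T_k^*T_k$. With $e_i=k-1-\veps_i$, define for each integer $h\ge0$
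\[
J_h:=\{(i,j):1\le i\le n,\ -h\le j\le e_i+h\}.
\]
By \eqref{eq:eps}, the number of elements of $J_h$ is
\[
\nu_h:=\sum_{i=1}^n(k+2h-\veps_i)_+=\big(n(k+2h)-D\big)_+ .
\]
In particular, $\nu_0$ is the right nullity of $T_k$. We claim that, for $1\le l\le k(m+n)$,
\begin{equation}\label{eq:claim}
\tau_l\succeq q_h\ \text{ if } l>\nu_h,\qquad\quad \tau_l\preceq q_h\ \text{ if } l\le\nu_h .
\end{equation}

\emph{Lower bound.} Let $v$ have degree less than $k$, and use the notation of Lemma \ref{lem:split}. By Parseval's identity, $\|\check w\|_{(r)}\le\br{r}^{k-1}\|w\|_F$. Hence
\[
\|\dbar g_i\|_{(r)}\preceq\br{r}^{e_i-2}\,\|w\|_F/\Psi(r).
\]
Lemma \ref{lem:X}(c) gives $r^h/\Psi(r)\le1/q_h$ for $r\le1$, and $r^{-h}/\Psi(r)\le1/q_h$ for $r\ge1$. So the right-hand side of \eqref{eq:f1} for $g_i$ is $\preceq\|w\|_F/q_h$. Now impose on $v$ the $\nu_h$ linear conditions $\hat g_i(j)=0$, $(i,j)\in J_h$. Then $\|g\|_{(1)}\preceq\|w\|_F/q_h$. Since $\|N(z)\|\preceq1$ on the unit circle, Lemma \ref{lem:split} yields $\|v\|_F\preceq\|Mv\|_F/q_h$ on a subspace of codimension at most $\nu_h$. The Courant--Fischer theorem gives the first half of \eqref{eq:claim}.

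\emph{Upper bound.} Now let $g$ be any Laurent polynomial vector whose coefficients $\hat g_i(j)$ vanish for $(i,j)\notin J_h$. Put $u:=Ng$, and let $v$ be the part of $u$ with exponents between $0$ and $k-1$. By Theorem \ref{thm:equi}(a) on the unit circle, $\|u\|_F\asymp\|g\|_F$. A term $N_{i,a}\hat g_i(j)\la^{a+j}$ with $(i,j)\in J_h$ is discarded only if $a<h$ or $\veps_i-a<h$, and then $\|N_{i,a}\|\preceq q_h$ by Theorem \ref{thm:equi}(c). For fixed $(i,a)$, the sum of the discarded terms has norm at most $\|N_{i,a}\|\|g\|_F$. There are $D+n\le p$ pairs $(i,a)$. So there is an absolute constant $c$ such that
\[
\|u-v\|_F\le\Lambda^cq_h\|u\|_F .
\]
If $\Lambda^cq_h\le1/2$, then $\|v\|_F\ge\|u\|_F/2$, and the vectors $v$ form a space of dimension $\nu_h$. On this space $\|Mv\|_F=\|M(u-v)\|_F\preceq q_h\|v\|_F$, because $\|M(z)\|\preceq1$ on the unit circle. The Courant--Fischer theorem gives the second half of \eqref{eq:claim}. If $\Lambda^cq_h>1/2$, that half follows from $\|T_k\|\le\max_{|z|=1}\|M(z)\|\preceq1$.

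\emph{Conclusion.} Given $\ell$, choose $h\ge0$ with $2nh<\ell+(D-nk)_+\le2n(h+1)$. Adding $nk-D$ shows that $\nu_h<\nu_0+\ell\le\nu_{h+1}$. Since $s_\ell(T_k)=\tau_{\nu_0+\ell}$, \eqref{eq:claim} gives $q_h\preceq s_\ell(T_k)\preceq q_{h+1}$. The number $\PP(2X\le\ell+(D-nk)_+)^{1/(2n)}$ lies between $q_h$ and $q_{h+1}$, and $q_h\asymp q_{h+1}$ by Lemma \ref{lem:X}(b).
\end{proof}

The singular values that appear in the bounds of \cite{DV,VD} correspond to $\ell=1$.

\begin{corollary}\label{cor:min}
Let $M(\la)\in\Fd$ be $\Lambda$-typical. Then
\[
s_1(T_k)\asymp\prod_{i=1}^m(d_i+1)^{-1/(2n)}\qquad\text{for every }k\ge\max\{k'-1,1\}.
\]
On the other hand, $\inf_{z\in\CC}\sigma_m(M(z))\asymp1$, and $M+\Delta M$ has full-trimmed-Sylvester-rank for every $\Delta M\in\Fd$ with $\|\Delta M\|_F<1/\Lambda$.
\end{corollary}

\begin{proof}
For these $k$ we have $1+(D-nk)_+\le2n$, so $h=0$ in the last step of the previous proof. The other statements follow from (T1), (T2) and Lemma \ref{lem:theta}, since $\sigma_m(M(z))\ge\sigma_m(R(1/z))$ for $|z|\ge1$.
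\end{proof}

Thus, for typical matrices, the robustness radius in \cite[Theorem 7.3]{DV} and the lower bound in \cite[Theorem 9.1]{DV} are $\asymp q_0$, while the quantities that they estimate are $\asymp1$. Likewise, the amplification factor for dual bases in \cite[Theorem 8.1]{DV} is $\asymp1/q_0$. Taking a larger Sylvester matrix does not help. The following example shows the two extreme cases for a given total degree.

\begin{example}
For fixed $D$, the product $\prod_i(d_i+1)$ ranges from $D+1$ to $2^D$. The first value corresponds to $\ud=(D,0,\ldots,0)$. In this case all the nonzero singular values of all the Sylvester matrices of a typical $M(\la)$ are $\asymp1$.

The second value is attained by pencils, $\ud=(1,\ldots,1)$, for which $X$ is binomial. Consider $K$-standard pencils with $n$ and $K$ fixed and $m\to\infty$. If $k\ge m/n$ and $\ell/(2m)\to x\in[0,1/2]$, Theorem \ref{thm:main} and Stirling's formula give
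\[
\frac1m\log_2s_\ell(T_k)\longrightarrow-\frac{1+x\log_2x+(1-x)\log_2(1-x)}{2n}\qquad\text{in probability.}
\]
For $k\le m/n$, Hoeffding's inequality gives, with probability at least $1-\eta$,
\[
s_1(T_k)\le(p/\eta)^C\exp\Big(-\frac{(nk-1)^2}{4mn}\Big).
\]
So a rank decision whose tolerance is any fixed power of $1/m$ finds a spurious null vector of degree $O(\sqrt{m\log m})$. Every true null vector has degree at least $\lfloor m/n\rfloor$.
\end{example}

\section{Graded Sylvester matrices and perturbations of dual minimal bases}\label{sec:graded}

The bound in Theorem \ref{thm:equi}(c) depends only on $n$ and $\ud$. This suggests using it as a scaling.

\begin{definition}\label{def:graded}
Let $k\ge1$. For $0\le j<k$, $1\le i\le m$ and $0\le l<k+d_i$, put
\[
\gamma_j:=q_{\min\{j,\,k-1-j\}},\qquad\gamma_{i,l}:=\max\{\gamma_j:0\le j<k,\ 0\le l-j\le d_i\}.
\]
The $k$th \emph{graded Sylvester matrix} $\widehat T_k(M)$ is obtained from $T_k(M)$ by multiplying the block column that corresponds to $\la^j$ by $\gamma_j$, and dividing the row that corresponds to the coefficient of $\la^l$ in the $i$th entry by $\gamma_{i,l}$.
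\end{definition}

The matrix $\widehat T_k(M)$ is linear in $M$ and has the same rank as $T_k(M)$. Each coefficient of $M(\la)$ appears in it $k$ times, multiplied by numbers in $(0,1]$. Hence
\begin{equation}\label{eq:gradednorm}
\|\widehat T_k(M)\|\le\sqrt k\,\|M\|_F\qquad\text{for every }M(\la)\in\Fd .
\end{equation}
The next theorem shows that the scaling removes all the exponentially small singular values.

\begin{theorem}\label{thm:graded}
Let $M(\la)\in\Fd$ be $\Lambda$-typical. Then $s_1(\widehat T_k(M))\succeq k^{-1/2}$ for every $k\ge1$. In particular, for $k\le k'+1$ all the nonzero singular values of $\widehat T_k(M)$ are $\asymp1$.
\end{theorem}

\begin{proof}
Let $x$ be a vector with blocks $x_0,\ldots,x_{k-1}\in\CC^{m+n}$. Put $y:=\widehat T_k(M)x$ and $v:=\sum_j\gamma_jx_j\la^j$, and use the notation of Lemma \ref{lem:split}. The coefficient of $\la^l$ in the $i$th entry of $w=Mv$ is $\gamma_{i,l}\,y_{i,l}$. Lemma \ref{lem:X}(c), applied with $h=j$ if $r\le1$, and with $h=k-1-j$ at $1/r$ if $r\ge1$, gives
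\[
\gamma_jr^j\le\br{r}^{k-1}\Psi(r),\qquad\text{and therefore}\qquad\gamma_{i,l}\,r^l\le\br{r}^{k-1+d_i}\Psi(r).
\]
So $\|\check w\|_{(r)}\le\br{r}^{k-1}\Psi(r)\|y\|$, and Lemma \ref{lem:split} yields $\|\dbar g_i\|_{(r)}\preceq\br{r}^{e_i-2}\|y\|$.

Impose on $x$ the linear conditions $\hat g_i(j)=0$ for $0\le j\le e_i$ and $1\le i\le n$. Their number is $(nk-D)_+$, the right nullity of $\widehat T_k(M)$. Then \eqref{eq:f1} with $h=0$ gives $\|g_i\|_{(1)}\preceq\|y\|$, and \eqref{eq:f2} gives $\|g_i\|_{(r)}\preceq\br{r}^{e_i}\|y\|$. By Lemma \ref{lem:split} and Theorem \ref{thm:equi}(a),
\[
\gamma_j\|x_j\|\,r^j\le\|v\|_{(r)}\preceq\br{r}^{k-1}\Psi(r)\|y\|\qquad\text{for all }r>0 .
\]
Taking $r=r_j$ and $r=1/r_{k-1-j}$ from Lemma \ref{lem:X}(d), we obtain $\gamma_j\|x_j\|\preceq\gamma_j\|y\|$. Hence $\|x\|\preceq\sqrt k\,\|y\|$, and the Courant--Fischer theorem proves the first claim. The second one follows from \eqref{eq:gradednorm} and $k'+1\le p$.
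\end{proof}

The arguments of \cite[Sections 7 and 8]{DV} can now be applied to the graded matrices. Part (a) below is a computable robustness radius that is valid for every matrix with full-trimmed-Sylvester-rank. Part (c) bounds the change of each coefficient of the dual basis relative to its bound in Theorem \ref{thm:equi}(c), even when that bound is exponentially small.

\begin{theorem}\label{thm:pert}
Let $M(\la)\in\Fd$ have full-trimmed-Sylvester-rank, let $\Delta M(\la)\in\Fd$, and put
\[
\widehat\theta(M):=\min\big\{s_1(\widehat T_k(M))/\sqrt k\ :\ k\in\{k'-1,k'\},\ k\ge1\big\}.
\]
Then the following statements hold.
\begin{itemize}
\item[\rm(a)] If $\|\Delta M\|_F<\widehat\theta(M)$, then $M+\Delta M$ has full-trimmed-Sylvester-rank.
\item[\rm(b)] If $M(\la)$ is $\Lambda$-typical, then $\widehat\theta(M)\asymp1$.
\item[\rm(c)] There is an absolute constant $c$ with the following property. If $M(\la)$ is $\Lambda$-typical and $\|\Delta M\|_F\le\Lambda^{-c}$, then $M+\Delta M$ has a dual minimal basis $N+\Delta N$ over $\FF$, with column degrees \eqref{eq:eps}, such that
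\[
\|\Delta N_{i,a}\|\preceq q_{\min\{a,\,\veps_i-a\}}\,\|\Delta M\|_F\qquad(1\le i\le n,\ 0\le a\le\veps_i).
\]
In particular, $\|\Delta N\|_F/\|N\|_F\preceq\|\Delta M\|_F$.
\end{itemize}
\end{theorem}

\begin{proof}
In (a), \eqref{eq:gradednorm} and Weyl's inequality show that the graded matrices in the definition of $\widehat\theta(M)$ keep full rank, so Theorem \ref{thm:DV} applies. Part (b) follows from Theorem \ref{thm:graded}.

In (c), take $c$ large enough for (a) to apply. Fix $i$ and let $k:=\veps_i+1\in\{k',k'+1\}$. Write $N_{i,a}=\gamma_ax_a$ with the weights of $\widehat T_k$. Then $\widehat T_k(M)x=0$, and $\|x\|\preceq1$ by Theorem \ref{thm:equi}(c). By Theorem \ref{thm:graded} and \eqref{eq:gradednorm}, for large $c$ the matrix $\widehat T_k(M+\Delta M)$ has full row rank and smallest singular value $\succeq1$. So the system
\[
\widehat T_k(M+\Delta M)\,\Delta x=-\widehat T_k(\Delta M)\,x
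\]
has a solution over $\FF$ with $\|\Delta x\|\preceq\|\Delta M\|_F$. Setting $\Delta N_{i,a}:=\gamma_a\Delta x_a$, we get the stated bounds and $(M+\Delta M)(N+\Delta N)=0$.

The matrix $N_{hc}$ changes by a matrix of norm $\preceq q_0\|\Delta M\|_F$. By Theorem \ref{thm:equi}(b), it keeps full column rank if $c$ is large enough. Then the columns of $N+\Delta N$ are linearly independent over $\FF(\la)$, and their degrees are the right minimal indices of $M+\Delta M$. Hence they form a minimal basis. The last claim holds because $q_h\le1$ and $\|N\|_F\asymp1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the random matrices of Definition \ref{def:random}, we have determined all the singular values of all the Sylvester matrices, with high probability and up to polynomial factors. They are given by the distribution function of a sum of uniform variables attached to the row degrees. The underlying fact is that the almost homogeneity found in \cite{DV} for the degrees of a dual minimal basis also holds for its size. As a consequence, the radii of \cite{DV,VD} typically lose a factor $\prod_i(d_i+1)^{1/(2n)}$, which is polynomial in $p$ exactly when $\sum_i\log(d_i+1)=O(n\log p)$. Graded Sylvester matrices avoid this loss for all $m$, $n$ and $\ud$.

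The results have two limitations. First, we have not optimized the exponent $C$, so they identify the exponential rates but do not give useful numerical constants for small sizes. Second, Lemmas \ref{lem:tube} and \ref{lem:det} require densities, so discrete coefficients such as random signs are not covered. Since Sections \ref{sec:dual}--\ref{sec:graded} use only Definition \ref{def:typical}, it would be enough to extend Theorem \ref{thm:typical} to such distributions.

\begin{thebibliography}{99}\small

\bibitem{AB} D. Armentano and C. Beltr\'an. The polynomial eigenvalue problem is well conditioned for random inputs. arXiv:1706.06025, 2017.

\bibitem{BK} C. Beltr\'an and K. Kozhasov. The real polynomial eigenvalue problem is well conditioned on the average. arXiv:1802.07493, 2018.

\bibitem{BKAK} R. R. Bitmead, S.-Y. Kung, B. D. O. Anderson, and T. Kailath. Greatest common divisors via generalized Sylvester and Bezout matrices. \emph{IEEE Trans. Automat. Control}, 23:1043--1047, 1978.

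\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7:345--356, 1973.

\bibitem{CEMMR} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486, 2025.

\bibitem{Dem88} J. W. Demmel. The probability that a numerical analysis problem is difficult. \emph{Math. Comp.}, 50:449--480, 1988.

\bibitem{DV} F. M. Dopico and P. Van Dooren. Robustness and perturbations of minimal bases II: The case with given row degrees. \emph{Linear Algebra Appl.}, 576:268--300, 2019. Results are numbered as in the arXiv version of December 2017.

\bibitem{Ede88} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 9:543--560, 1988.

\bibitem{For75} G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control}, 13:493--520, 1975.

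\bibitem{Hor} L. H\"ormander. Generators for some rings of analytic functions. \emph{Bull. Amer. Math. Soc.}, 73:943--949, 1967.

\bibitem{Man} P. Manrique. The condition number of a random banded Toeplitz matrix is typically large. arXiv:2602.12581, 2026.

\bibitem{NV} H. H. Nguyen and V. Vu. Random matrices: Law of the determinant. \emph{Ann. Probab.}, 42:146--167, 2014.

\bibitem{PQ} V. Y. Pan and G. Qian. Condition numbers of random Toeplitz and circulant matrices. arXiv:1212.4551, 2012.

\bibitem{RV} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015(19):9594--9617, 2015.

\bibitem{VD90} P. Van Dooren. Rational and polynomial matrix factorizations via recursive pole-zero cancellation. \emph{Linear Algebra Appl.}, 137/138:663--697, 1990.

\bibitem{VD} P. Van Dooren and F. M. Dopico. Robustness and perturbations of minimal bases. \emph{Linear Algebra Appl.}, 542:246--281, 2018. arXiv:1612.03793.

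\end{thebibliography}

\end{document}
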